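\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\Pj}{\mathrm{P}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\na}[1]{\|#1\|_{\mathcal{A}}}
\newcommand{\nr}[1]{\|#1\|_{R}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1~}}

\begin{document}

\title{Model Recovery with Analysis Decomposable Priors\\ and Exact Order Recovery by the Hankel Nuclear Norm}
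\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when least squares, regularized by a decomposable norm composed with a linear operator, returns a solution with the same model (support, rank) as the unknown signal. For norms with an analytic model manifold, and under restricted injectivity, we answer this for every analysis operator. Apart from one borderline value, the model is recovered under small noise exactly when the irrepresentable criterion of Fadili et al.\ is below one and a tangency condition holds. Transversality is not needed.

We then treat the Hankel nuclear norm heuristic of system identification, for which transversality fails. Take any stable system, a white sub-Gaussian input, independent sub-Gaussian noise, a large enough Hankel matrix and a suitable regularization parameter. With high probability, the minimizer itself has exactly the true order, and its error decays at the parametric rate. One trajectory suffices and, past inputs being known, the number of outputs required does not depend on the size of the Hankel matrix. Under white Gaussian noise, the probability of recovery has a limit which depends on the system only through its numbers of inputs and outputs. With colored inputs, order recovery can fail.
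\end{abstract}

\section{Introduction}
\subsection{Problem statement}
Consider the measurements
\[
y=\Phi x_0+w
\]
of a vector $x_0\in\RR^N$, where $\Phi:\RR^N\to\RR^M$ is linear and $w$ is a noise. We estimate $x_0$ by
\begin{equation}\label{eq:P}
x^\star\in\operatorname*{Argmin}_{x\in\RR^N}\ \tfrac12\norm{y-\Phi x}_2^2+\lambda R(x),
\qquad R(x)=\na{L^*x},
\end{equation}
where $\lambda>0$, $L:\RR^P\to\RR^N$ is linear, and $\na{\cdot}$ is a norm with dual norm $\na{\cdot}^*$. The orthogonal projector onto a subspace $V$ is written $\Pj_V$, and $L_V^*=\Pj_VL^*$. For matrices, $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ are the operator, Frobenius and nuclear norms.

\begin{defn}[\cite{CR,FPVDS}]\label{def:dec}
The norm is \emph{decomposable} at $u$ if, for some subspace $T$ with orthogonal complement $S$ and some $e\in T$,
\[
\partial\na{\cdot}(u)=e+\{\alpha\in S:\na{\alpha}^*\le1\},
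\qquad
\na{z}=\max_{\alpha\in S,\ \na{\alpha}^*\le1}\dotp{\alpha}{z}\quad(z\in S).
\]
\end{defn}

For the nuclear norm at a matrix with thin singular value decomposition $UDV^\top$, one has $e=UV^\top$ and $S=\{\alpha:U^\top\alpha=0,\ \alpha V=0\}$.

Let $T_0,S_0,e_0$ correspond to $u_0=L^*x_0$. Fadili, Peyr\'e, Vaiter, Deledalle and Salmon~\cite{FPVDS} bounded $\norm{x^\star-x_0}_2$ and left open the recovery of $T_0$ and $e_0$. For the nuclear norm, this asks whether the structured matrix $L^*x^\star$ has the rank of $L^*x_0$, and nearby singular subspaces. The leading example is the block Hankel matrix of an impulse response. Its rank is the order of the system, and minimizing its nuclear norm has been a standard way of seeking a low order since~\cite{FHB,LV}.

\subsection{Contributions and relation to prior work}
Theorem~\ref{thm:gen} characterizes model recovery for an arbitrary $L$, except when the irrepresentable criterion equals one. Theorem~\ref{thm:col} is a non-asymptotic version for the identification of a stable system, with constants free of the Hankel size. Theorem~\ref{thm:white} shows that for white inputs the criterion is exponentially small for \emph{every} stable system, so that no irrepresentable condition has to be assumed. Theorem~\ref{thm:law} gives the limiting probability of recovery for white inputs and white Gaussian noise.

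Model recovery is classical for the $\ell_1$ norm~\cite{Fuchs,Wainwright} and the unstructured nuclear norm~\cite{Bach}. It is also known for analysis priors whose models are subspaces~\cite{VPDF,VGFP}. The closest general result is~\cite{VPF}, which builds on~\cite{Lewis,HL} and assumes that $R$ itself is partly smooth. For curved models, the chain rule of~\cite{Lewis} provides this property under the transversality condition $\im(L^*)+T_0=\RR^P$. That condition forces $N\ge\dim S_0$. For Hankel matrices of size $n$ and fixed rank, these two numbers are of order $n$ and $n^2$. The sensitivity theory of~\cite{FMP} brackets the model between two strata, and the recent characterizations of stable recovery~\cite{FNT,NPV} concern the error only.

For the Hankel nuclear norm, exact completion was studied in~\cite{UC}, and error bounds from independent, suitably weighted Gaussian measurements were obtained in~\cite{CQXY,SOF}. The work~\cite{DM} uses one trajectory and obtains the order by thresholding the singular values of the estimate. We know of no earlier theorem showing, for general stable systems and noisy data, that the minimizer itself has the right rank.

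Several tools are borrowed. We minimize over the model and then check dual feasibility, as in~\cite{Fuchs,Wainwright,VPF}. Lemma~\ref{lem:HK} is a perturbation form of the Ho--Kalman construction~\cite{HK}; compare~\cite{OO}. The description of the normal space by inner functions is classical in $H_2$ model reduction, where it goes back to the interpolation conditions of~\cite{ML}. The dyadic splitting in Lemma~\ref{lem:corr} comes from the theory of nuclear Hankel operators~\cite{Peller}.

\section{Model recovery}
\subsection{Main assumptions}

\myparagraph{Assumption (MAN)} There is a real-analytic embedded submanifold $\Mm\ni u_0$ of $\RR^P$ such that the norm is decomposable at each $u\in\Mm$, with $T$ the tangent space of $\Mm$ at $u$, and with $e$ a locally Lipschitz function of $u\in\Mm$.

\medskip
This holds for the $\ell_1$ and $\ell_1$--$\ell_2$ norms (fixed support), the nuclear norm (fixed rank), and direct sums of these. Put
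\[
X_\delta=\{x:L^*x\in\Mm,\ \norm{x-x_0}_2\le\delta\}.
\]
For $x\in X_\delta$, let $T_x,S_x,e_x$ correspond to $L^*x$, and let $G_x=\ker(L_{S_x}^*)$. The index $0$ stands for $x_0$.

\myparagraph{Assumption (INJ)} $\ker(\Phi)\cap G_0=\{0\}$.

\myparagraph{Assumption (TAN)} For each $h\in G_0$, $\dist(x_0+th,X_\delta)=o(t)$ as $t\downarrow0$.

\medskip
Assumption (INJ) is taken from~\cite{FPVDS}. Assumption (TAN) is Abadie's constraint qualification~\cite{Abadie} for the constraint $L^*x\in\Mm$, and depends on neither $\delta$ nor $\Phi$. It holds when $\Mm$ is open in a subspace, and also under transversality.

We say that the model is \emph{recovered} if~\eqref{eq:P} has a unique minimizer and this minimizer lies in $X_\delta$. It is \emph{missed} if no minimizer lies in $X_\delta$.

\subsection{Generalized irrepresentable condition}
For $v\in G_x^\perp=L(S_x)$, define
\[
\gamma_x(v)=\min\{\na{\alpha}^*:\alpha\in S_x,\ L\alpha=v\}.
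\]
\begin{defn}
Let $\Sigma$ be positive semidefinite, and positive definite on $G_0$. Set
\[
\Xi=(\Pj_{G_0}\Sigma\Pj_{G_0})^+,\qquad Q=\Id-\Sigma\Xi,\qquad
\IC(\Sigma,b)=\gamma_0\big(Q(b-Le_0)\big)\quad(b\in\RR^N),
\]
where $^+$ denotes the pseudoinverse. We abbreviate $\IC(\Sigma,0)$ to $\IC(\Sigma)$.
\end{defn}
The map $Q$ takes values in $G_0^\perp$ and vanishes on $\Sigma G_0$. The number $\IC(\Phi^*\Phi)$ is the criterion denoted by $\IC_{\underline u,0}(T_0,e_0)$ in~\cite{FPVDS}.

\subsection{Main result}
\subsubsection{General case}
\begin{thm}\label{thm:gen}
Assume {\rm(MAN)} and {\rm(INJ)}, and fix a small enough $\delta>0$.
\begin{enumerate}[(i)]
\item If {\rm(TAN)} holds and $\IC(\Phi^*\Phi)<1$, there is $c>0$ such that the model is recovered whenever $\lambda\le c$ and $\norm{w}_2\le c\lambda$. Moreover,
\[
\norm{x^\star-x_0}_2+\norm{e_{x^\star}-e_0}_2+\norm{\Pj_{T_{x^\star}}-\Pj_{T_0}}\le\lambda/c .
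\]
\item If $\IC(\Phi^*\Phi)>1$, there is $c>0$ such that the model is missed whenever $\lambda\le c$ and $\norm{w}_2\le c\lambda$.
\item If {\rm(TAN)} fails, then for almost every $\omega\in\RR^M$ the model is missed for $w=\lambda\omega$ and all small enough $\lambda$.
\end{enumerate}
\end{thm}
Thus, when $\IC(\Phi^*\Phi)\ne1$, the two hypotheses of (i) are necessary and sufficient for its conclusion.

\subsubsection{Case of tensors and Hankel matrices}
For a sequence $x=(x[k])_{0\le k\le 2n-2}$ of $p\times q$ matrices, let
\[
H_n(x)=\big(x[i+j]\big)_{0\le i,j<n}.
\]
If $L^*=H_n$, then $L$ sums the blocks along each antidiagonal. A triple $(A,B,C)$ of sizes $r\times r$, $r\times q$, $p\times r$ is \emph{minimal of order $r$} if it is controllable and observable.

\begin{cor}\label{cor:ex}
Assumption {\rm(TAN)} holds in the following cases.
\begin{enumerate}[(i)]
\item $x_0$ is any tensor, and $R$ is the sum of the nuclear norms of the mode unfoldings. Here $\IC(\Id)=0$. Hence Theorem~\ref{thm:gen}(i) gives recovery of the multilinear rank when $\Phi^*\Phi$ is close enough to $\Id$.
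\item $R(x)=\norm{H_n(x)}_*$ and $x_0[k]=CA^kB$, for a minimal triple of order $r<n$.
\end{enumerate}
\end{cor}

\begin{exa}[The irrepresentable condition alone is not enough]
Let $R(x)=\norm{H_2(x)}_*$ with $p=q=2$, let $\Phi=\Id$, and take $x_0=(0,\operatorname{diag}(1,0),0)$. Then $Le_0=2x_0\in G_0$, so $\IC(\Id)=0$. Sorting rows and columns by channel splits $H_2(x)$ into four arbitrary symmetric $2\times2$ matrices $H^{ab}$. Near $x_0$, the rank is two exactly when $H^{22}=H^{21}(H^{11})^{-1}H^{12}$. A tangent direction must therefore make
$H^{21}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)H^{12}$
symmetric. This is not true on all of $G_0=\{H^{22}=0\}$. So (TAN) fails and Theorem~\ref{thm:gen}(iii) applies.
\end{exa}

\section{Order recovery from one trajectory}\label{sec:sys}
\subsection{Main assumptions}
Let $\theta_0=(A_0,B_0,C_0)$ be minimal of order $r\ge1$, and stable in the sense that $A_0$ has spectral radius less than one. We choose state coordinates in which $\norm{A_0}<1$. The observed outputs are
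\[
y_t=\sum_{k\ge0}C_0A_0^kB_0\,a_{t-k}+d_t\in\RR^p,\qquad t=1,\dots,m,
\]
and the inputs $a_t\in\RR^q$ are known for $3-2n\le t\le m$. The estimator is
\begin{equation}\label{eq:H}
x^\star\in\operatorname*{Argmin}_x\ \frac1{2m}\sum_{t=1}^m\Big\|y_t-\sum_{k=0}^{2n-2}x[k]a_{t-k}\Big\|_2^2+\lambda\norm{H_n(x)}_* .
\end{equation}
This is~\eqref{eq:P} with $x_0[k]=C_0A_0^kB_0$ and $(\Phi x)_t=m^{-1/2}\sum_kx[k]a_{t-k}$. The vector $w$ contains both the disturbance and the neglected tail of the impulse response. The set $X_\delta$ consists of the $x$ within distance $\delta$ of $x_0$ such that $\rank H_n(x)=r$.

\myparagraph{Assumption (SYS$_K$)} The following hold for a number $K\ge2$.
\begin{enumerate}[(a)]
\item $K$ bounds $p$, $q$, $r$, $\norm{B_0}$, $\norm{C_0}$, $(1-\norm{A_0})^{-1}$, and the norms of the inverses of the controllability and observability Gramians.
\item $a_t=\sum_{j\ge0}\Psi_j\xi_{t-j}$ and $d_t=\sigma\sum_{j\ge0}\Psi'_j\xi'_{t-j}$, with $\sigma\ge0$. All entries of the vectors $\xi_t\in\RR^q$ and $\xi'_t\in\RR^p$ are independent and centered, with variance one and sub-Gaussian norm at most $K$.
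\item On the unit circle, the transfer function of $\Psi$ has singular values in $[1/K,K]$, and that of $\Psi'$ has norm at most $K$.
\end{enumerate}
Every stable minimal system satisfies (a) for some $K$. We put $\rho=1-1/(4K)$ and $\Sigma=\EE\,\Phi^*\Phi$. The input is \emph{white} if $a_t=\xi_t$, and then $\Sigma=\Id$.

\subsection{Main results}
\subsubsection{General inputs}
\begin{thm}\label{thm:col}
Assume {\rm(SYS$_K$)}. There are universal powers $\Lambda$ and $1/\delta$ of $K$ with the following property. Let $0<\mu\le1/2$ and $s\ge4$, and suppose that
\begin{equation}\label{eq:window}
n\ge\Lambda,\qquad m\ge\frac{\Lambda s^2}{\mu^2},\qquad
\frac{\Lambda}{\mu}\Big(\frac{s\sigma}{\sqrt m}+\rho^n\Big)\le\lambda\le\frac{\mu}{\Lambda}.
\end{equation}
Then, with probability at least $1-2e^{-s}$:
\begin{enumerate}[(i)]
\item if $\IC(\Sigma)\le1-\mu$, the model is recovered, and $x^\star[k]=CA^kB$ for a stable minimal triple of order exactly $r$, at distance at most $\Lambda\lambda$ from $\theta_0$;
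\item if $\IC(\Sigma)\ge1+\mu$, the model is missed.
\end{enumerate}
\end{thm}

\begin{exa}[Failure with a colored input]
Take the scalar system $x_0=(1,0,\dots,0)$, with $n\ge3$ and $a_t=1.8a_{t-1}-0.81a_{t-2}+\xi_t$. Here $G_0$ is spanned by the first two coordinates. The sequence $v=\Sigma\Xi Le_0$ starts with $1,0$ and continues by the Yule--Walker recursion, so $v[2]=-0.81$ and $v[3]=-1.458$. Row $0$ and column $0$ of any $\alpha\in S_0$ vanish. Hence $L\alpha=v-Le_0$ forces $\alpha_{11}=v[2]$ and $\alpha_{12}+\alpha_{21}=v[3]$. It follows that $\IC(\Sigma)\ge(0.81^2+0.729^2)^{1/2}>1.08$, and case (ii) occurs.
\end{exa}

\subsubsection{White inputs}
For white inputs, such a failure is impossible.

\begin{thm}\label{thm:white}
Assume {\rm(SYS$_K$)} with a white input. Then $\IC(\Id)\le\Lambda\rho^n$ for $n\ge\Lambda$. Consequently, under~\eqref{eq:window} with $\mu=1/2$, and with probability at least $1-2e^{-s}$, problem~\eqref{eq:H} has a unique minimizer, this minimizer satisfies
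\[
\rank H_n(x^\star)=r,
\]
and it has a stable minimal realization within $\Lambda\lambda$ of $\theta_0$.
\end{thm}

There is no upper bound on $n$, so the unknowns may outnumber the outputs by any factor. For $\sigma>0$ and $n$ at least a suitable multiple of $\log m$, the smallest admissible $\lambda$ gives an error $O(\sigma/\sqrt m)$ at a fixed confidence level, without logarithmic factors.

The constant $\Lambda$ depends on the unknown system. Asymptotically, the choice of $\lambda$ does not. For an infinite sequence $v$ of $p\times q$ matrices, define
\[
\norm{v}_\circ=\sup\{\dotp{v}{x}:x\text{ finitely supported},\ \norm{H_\infty(x)}_*\le1\},
\]
where $H_\infty(x)$ is the infinite block Hankel matrix. Let $F_{p,q}(c)=\PP(\norm{g}_\circ\le c)$, where $g$ has independent standard normal entries.

\begin{thm}\label{thm:law}
The function $F_{p,q}$ is positive and continuous on $(0,\infty)$, and tends to one at infinity. Assume {\rm(SYS$_K$)} with a white input and independent $d_t\sim\mathcal N(0,\sigma^2\Id)$, $\sigma>0$. Fix the system and $c>0$, take $\delta$ as in Theorem~\ref{thm:col}, and set $\lambda=c\sigma/\sqrt m$. As $m,n\to\infty$ at arbitrary relative speeds,
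\[
\PP(\text{the model is recovered})\to F_{p,q}(c)^2,\qquad
\PP(\text{the model is missed})\to1-F_{p,q}(c)^2 .
\]
\end{thm}

The limit involves neither the order nor the poles. The square appears because a spurious mode can arise at either end of the main diagonal of the Hankel matrix.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:gen}}
By Definition~\ref{def:dec}, $\Pj_{S_x}$ is nonexpansive for $\na{\cdot}$ and for its dual, and
\begin{equation}\label{eq:sub}
\partial R(x)=Le_x+\{v\in G_x^\perp:\gamma_x(v)\le1\},\qquad
R'(x;z)=\dotp{Le_x}{z}+\na{L_{S_x}^*z}.
\end{equation}
We use the norm $\nr{z}=R(z)+\norm{z}_2$. Its dual satisfies $\nr{v}^*\le\norm{v}_2$ and $\nr{L\alpha}^*\le\na{\alpha}^*$.

\begin{defn}
Let $\kappa\ge2$. The model is \emph{$\kappa$-regular} if $X=X_{1/\kappa}$ is compact and, for all $x,x'\in X$:
\begin{enumerate}[(R1)]
\item if $\norm{x-x_0}_2<1/\kappa$ and $\tau\in G_x$, then $\dist(x+t\tau,X)=o(t)$ as $t\downarrow0$;
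\item for each $z$ there is $\tau\in G_x$ with $\nr{z-\tau}\le\kappa\na{L_{S_x}^*z}$;
\item $\nr{x-x'}\le\kappa\norm{x-x'}_2$;
\item $\na{e_x-e_0}^*$ and the operator norm of $\Pj_{S_x}-\Pj_{S_0}$ for $\na{\cdot}$ are at most $\kappa\norm{x-x_0}_2$.
\end{enumerate}
\end{defn}
By self-adjointness, the operator bound in (R4) also holds for $\na{\cdot}^*$. For $v\in G_x^\perp$, (R2) gives $\dotp{v}{z}\le\kappa\nr{v}^*\na{L_{S_x}^*z}$ for all $z$. Comparing support functions, we obtain
\begin{equation}\label{eq:gamma}
\gamma_x(v)\le\kappa\nr{v}^*\qquad(v\in G_x^\perp).
\end{equation}

\myparagraph{Preparatory lemma} The next statement underlies all four theorems.

\begin{lem}\label{lem:det}
Suppose that the model is $\kappa$-regular. Let $\Sigma$ be positive semidefinite, with $\norm{\Sigma}\le\kappa$ and $\dotp{\tau}{\Sigma\tau}\ge\norm{\tau}_2^2/\kappa$ on $G_0$. Let $\zeta\ge0$ satisfy
\begin{equation}\label{eq:zeta}
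\nr{(\Phi^*\Phi-\Sigma)(x-x')}^*\le\zeta\norm{x-x'}_2\qquad(x,x'\in X_{1/\kappa}).
\end{equation}
Put $b=\Phi^*w/\lambda$ and $\beta=1+\nr{b}^*$. There are universal exponents $c_1,c_2$ such that the following holds with $\delta=\kappa^{-c_1}$, provided that $\Delta:=\kappa^{c_2}\beta^2(\lambda+\zeta)\le1$.
\begin{enumerate}[(i)]
\item If $\IC(\Sigma,b)<1-\Delta$, the model is recovered and $\norm{x^\star-x_0}_2\le\kappa^{c_2}\beta\lambda$.
\item If $\IC(\Sigma,b)>1+\Delta$, the model is missed.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof, $\lesssim$ hides a universal power of $\kappa$. We take $c_1$ large, and then $c_2$ large. By (R1), the bounds (R3) and~\eqref{eq:zeta} extend from differences $x-x'$ to vectors of $G_x$, for $x\in X_\delta$.

\emph{Step 1: minimization over the model.}
Let $x\in X_\delta$ and $h=x-x_0$. Monotonicity of the subdifferential gives $\dotp{e_x-e_0-\alpha}{L^*h}\ge0$ for all $\alpha\in S_0$ with $\na{\alpha}^*\le1$. Hence $\na{L_{S_0}^*h}\le\kappa^2\norm{h}_2^2$. By (R2),
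\begin{equation}\label{eq:flat}
\nr{h-\tau_h}\le\kappa^3\norm{h}_2^2\quad\text{for some }\tau_h\in G_0 .
\end{equation}
Since $\delta$ and $\zeta$ are small, this yields
\begin{equation}\label{eq:coer}
\norm{\Phi h}_2^2\ge\dotp{h}{\Sigma h}-\kappa\zeta\norm{h}_2^2\gtrsim\norm{h}_2^2 .
\end{equation}
From now on, $x$ is any minimizer of the objective of~\eqref{eq:P} over $X_\delta$. Comparison with $x_0$ gives $\frac12\norm{\Phi h}_2^2\le\lambda\beta\nr{h}$. Thus $\norm{h}_2\lesssim\beta\lambda$, and in particular $\norm{h}_2<\delta$. Set
\[
v=\Phi^*(y-\Phi x)/\lambda=b-\Phi^*\Phi h/\lambda,\qquad z=v-Le_x .
\]
Then $\nr{z}^*\lesssim\beta$. By (R1) and~\eqref{eq:sub}, minimality gives $z\in G_x^\perp$. Moreover, $x$ solves~\eqref{eq:P} if and only if $\gamma_x(z)\le1$.

\emph{Step 2: linearization.}
Let $\tau\in G_0$. By (R4), $\na{L_{S_x}^*\tau}\lesssim\beta\lambda\norm{\tau}_2$. By (R2), some $\tau'\in G_x$ satisfies $\nr{\tau-\tau'}\lesssim\beta\lambda\norm{\tau}_2$. Therefore
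\[
\dotp{v-Le_0}{\tau}=\dotp{z}{\tau-\tau'}+\dotp{e_x-e_0}{L^*\tau}\lesssim\beta^2\lambda\norm{\tau}_2,
\]
which gives $\norm{\Sigma\Xi(v-Le_0)}_2\lesssim\beta^2\lambda$.

Put $\epsilon=\beta^2(\lambda+\zeta)$ and $z_0=Q(b-Le_0)$. By~\eqref{eq:zeta} and~\eqref{eq:flat}, $\nr{v-b+\Sigma\tau_h/\lambda}^*\lesssim\epsilon$. Since $\norm{\Pj_{G_0}\cdot}_2\le\kappa\nr{\cdot}^*$, the map $Q$ has norm $\lesssim1$ for $\nr{\cdot}^*$. As $Q\Sigma\tau_h=0$, the identity
\[
z-z_0=L(e_0-e_x)+\Sigma\Xi(v-Le_0)+Q(v-b)
\]
shows that $\nr{z-z_0}^*\lesssim\epsilon$.

\emph{Step 3: transport of the certificate.}
Write $z_0=L\alpha$ with $\alpha\in S_0$ and $\na{\alpha}^*=\gamma_0(z_0)\lesssim\beta$. The vector $z-L\Pj_{S_x}\alpha$ lies in $G_x^\perp$. By Step 2 and (R4), its $\nr{\cdot}^*$ norm is $\lesssim\epsilon$. Applying~\eqref{eq:gamma} to it gives $\gamma_x(z)-\gamma_0(z_0)\lesssim\epsilon$. The same argument works with $x$ and $x_0$ exchanged, so
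\[
|\gamma_x(z)-\IC(\Sigma,b)|\le\Delta .
\]
A solution of~\eqref{eq:P} lying in $X_\delta$ is an admissible choice of $x$. This proves (ii).

In case (i), $\gamma_x(z)<1$ and $x$ solves~\eqref{eq:P}. Uniqueness follows as in~\cite{FPVDS}. Any solution $x+\tau$ has $\Phi\tau=0$ and $R(x+\tau)=R(x)$. Since $\dotp{v}{\tau}=0$, we get
\[
0\ge R'(x;\tau)\ge(1-\gamma_x(z))\na{L_{S_x}^*\tau},
\]
so $\tau\in G_x$. By (R4) and (R2), $\dist(\tau,G_0)\lesssim\beta\lambda\norm{\tau}_2$. Hence~\eqref{eq:coer} holds for $\tau$ as well, and $\tau=0$.
\end{proof}

\myparagraph{Proof of the main result}
Near $x_0$, the condition $L^*x\in\Mm$ reads $f(x)=0$, where $f$ is analytic and $\ker Df(x_0)=G_0$. Let $f_1$ be the component of $f$ in $\im Df(x_0)$, and $f_2$ the orthogonal component. By the implicit function theorem, $Y=\{f_1=0\}$ is locally parametrized by $x_0+\tau+\chi(\tau)$, where $\tau\in G_0$ and $\chi(\tau)=O(\norm{\tau}_2^2)$ is analytic. The set $X_\delta\subset Y$ corresponds to the zeros of
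\[
\varphi(\tau)=f_2(x_0+\tau+\chi(\tau)).
\]
There are two possibilities.
\begin{itemize}
\item $\varphi$ vanishes near $0$. Then $X_\delta$ and $Y$ coincide near $x_0$, and (TAN) holds.
\item $\varphi$ has a lowest nonzero homogeneous Taylor term $\varphi_k$. Then every limit of $(x_j-x_0)/t_j$, with $x_j\in X_\delta$ and $t_j\downarrow0$, lies in $Z=\{\tau\in G_0:\varphi_k(\tau)=0\}$. This is a null subset of $G_0$, and (TAN) fails.
\end{itemize}

For (i), we are in the first case. For $x\in Y$ near $x_0$, the tangent space of $Y$ at $x$ is contained in $G_x$. Also $\dim G_x\le\dim G_0=\dim Y$, by semicontinuity. So the two spaces are equal, which is (R1). The maps $L_{S_x}^*$ then have constant rank. Their smallest nonzero singular values are thus locally bounded below, which gives (R2). Conditions (R3) and (R4) follow from equivalence of norms and (MAN). Apply Lemma~\ref{lem:det} with $\Sigma=\Phi^*\Phi$, $\zeta=0$ and $\kappa$ large. Since $\IC(\Sigma,b)$ is continuous in $b$, claim (i) follows, the bounds on $e$ and $T$ coming from (R4).

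For (ii) and (iii), note that (INJ) and $X_\delta\subset Y$ bound $\norm{\Phi(x-x_0)}_2$ below by a multiple of $\norm{x-x_0}_2$ on $X_\delta$. Suppose that $x_j\in X_\delta$ solves~\eqref{eq:P} for $(\lambda_j,w_j)$, where $\lambda_j\to0$ and $w_j/\lambda_j\to\omega$. Comparison with $x_0$ gives $x_j-x_0=O(\lambda_j)$. Along a subsequence, $(x_j-x_0)/\lambda_j\to\tau\in G_0$. Since $\partial R$ has a closed graph,
\[
\Phi^*\omega-\Phi^*\Phi\tau\in\partial R(x_0).
\]
By~\eqref{eq:sub}, this means $\tau=\Xi(\Phi^*\omega-Le_0)$ and $\IC(\Phi^*\Phi,\Phi^*\omega)\le1$. If (ii) were false, such a sequence would exist with $\omega=0$, a contradiction. If (TAN) fails, then $\tau\in Z$. As $\Xi\Phi^*$ maps onto $G_0$, this confines $\omega$ to a null set, which proves (iii). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:col}}
From here on, $\lesssim$ hides a universal power of $K$. In particular, the hidden factor does not depend on $m$ or $n$. For $\theta=(A,B,C)$, let $x_\theta[k]=CA^kB$. Then $H_n(x_\theta)=\Oo\Cc$, where $\Oo$ has block rows $CA^i$ and $\Cc$ has block columns $A^jB$, for $0\le i,j<n$. On such matrices, a prime deletes the last block and a double prime deletes the first.

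We take $n$ larger than a suitable power of $K$, and keep $\theta$ within a suitable negative power of $K$ from $\theta_0$. By (SYS$_K$)(a), we then have $\norm{A}\le1-1/(2K)$ and
\begin{equation}\label{eq:bounds}
(k+1)\norm{A}^k\lesssim\rho^k,\qquad
\norm{\Oo}_F+\norm{\Cc}_F+\norm{(\Oo')^+}+\norm{(\Cc')^+}\lesssim1,
\end{equation}
with $\Oo'$ and $\Cc'$ of rank $r$.

\myparagraph{Preparatory lemmata}

\begin{lem}[Realization]\label{lem:HK}
On a ball around $x_0$ of radius $\gtrsim1$, we have $\rank H_n(x)\ge r$. On this ball there is a map $x\mapsto\theta(x)$ with Lipschitz constant $\lesssim1$, such that $\theta(x_0)=\theta_0$ and $x=x_{\theta(x)}$ whenever $\rank H_n(x)=r$.
\end{lem}

\begin{proof}
Let $E_1=(\Oo_0')^+$ and $E_2=(\Cc_0')^+$. The $i$th block of each has norm $\lesssim\rho^i$. With $0\le i,j\le n-2$, define $M_x=E_1(x[i+j])_{ij}E_2$, and let $\theta(x)$ be given by
\[
A=E_1(x[i+j+1])_{ij}E_2M_x^{-1},\qquad B=E_1(x[i])_i,\qquad C=(x[j])_jE_2M_x^{-1}.
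\]
By the decay of the blocks, each expression here that is linear in $x$ has norm $\lesssim\norm{x}_2$. Since $M_{x_0}=\Id$, we obtain the invertibility of $M_x$, the rank bound and the Lipschitz bound. Substitution gives $\theta(x_0)=\theta_0$.

Suppose that $H_n(x)=UV$ with inner dimension $r$. As $M_x=(E_1U')(V'E_2)$ is invertible, we may normalize $E_1U'=\Id$, so that $V'E_2=M_x$. Then $A=E_1U''$, while $B$ and $C$ are the first blocks of $V$ and $U$. The Hankel structure says that $U''V'=U'V''$. Multiplying by $E_1$ gives $V''=AV'$. Since $V'$ has full row rank, it follows that $U''=U'A$. Hence $x=x_{\theta(x)}$.
\end{proof}

The next estimate takes the place of transversality. A dot denotes the derivative in a direction $\dot\theta=(\dot A,\dot B,\dot C)$. Note that $H_n(\dot x)=\dot\Oo\Cc+\Oo\dot\Cc$, so $\dot x\in G_x$ for $x=x_\theta$.

\begin{lem}[Uniform tangency]\label{lem:tan}
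Let $x=x_\theta$. For each $z$ there is $\dot\theta$ such that
\[
\norm{H_n(z-\dot x)}_*\lesssim\norm{\Pj_{S_x}H_n(z)}_* .
\]
\end{lem}

\begin{proof}
Let $W=\Pj_{S_x}H_n(z)$ and $\epsilon=\norm{W}_*$. Write $H_n(z)=W+\Oo V+U\Cc$, where $V$ has block columns $V_j$ and $U$ has block rows $U_i$. For $0\le i,j\le n-2$, set
\[
\tilde V_j=V_{j+1}-AV_j,\qquad \tilde U_i=U_{i+1}-U_iA,\qquad E_{ij}=W_{i,j+1}-W_{i+1,j}.
\]
The blocks $(i+1,j)$ and $(i,j+1)$ of $H_n(z)$ are equal. This reads
\[
\tilde U\Cc'-\Oo'\tilde V=E,\qquad\text{with }\norm{E}_F\le2\epsilon .
\]
Choose $\dot A=(\Oo')^+\tilde U$, $\dot B=V_0$ and $\dot C=U_0$. Then
\[
\tilde V-\dot A\Cc'=-(\Oo')^+E,\qquad
\tilde U-\Oo'\dot A=\big(\Id-\Oo'(\Oo')^+\big)E(\Cc')^+ ,
\]
and both have Frobenius norm $\lesssim\epsilon$. Since $\dot\Cc_{j+1}=A\dot\Cc_j+\dot AA^jB$, the differences $D_j=V_j-\dot\Cc_j$ satisfy
\[
D_0=0,\qquad D_{j+1}=AD_j+(\tilde V_j-\dot AA^jB).
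\]
Young's convolution inequality gives $\norm{V-\dot\Cc}_F\le(1-\norm{A})^{-1}\norm{\tilde V-\dot A\Cc'}_F\lesssim\epsilon$. In the same way, $\dot\Oo_{i+1}=\dot\Oo_iA+CA^i\dot A$ gives $\norm{U-\dot\Oo}_F\lesssim\epsilon$. Finally,
\[
\norm{H_n(z-\dot x)}_*\le\epsilon+\norm{\Oo}_F\norm{V-\dot\Cc}_F+\norm{U-\dot\Oo}_F\norm{\Cc}_F\lesssim\epsilon.\qedhere
\]
\end{proof}

These lemmata show that the model is $\kappa$-regular with $\kappa\lesssim1$. Compactness follows from the rank bound in Lemma~\ref{lem:HK}. Lemma~\ref{lem:tan} gives (R2), because $\norm{z}_2\le R(z)$. It also shows that every vector of $G_x$ is a derivative $\dot x$, which gives (R1). By Lemma~\ref{lem:HK} and~\eqref{eq:bounds},
\begin{equation}\label{eq:decay}
\norm{x[k]-x'[k]}_F\lesssim\rho^k\norm{x-x'}_2\qquad(x,x'\in X_{1/\kappa}).
\end{equation}
As $R(z)\lesssim\sum_k(k+1)\norm{z[k]}_F$, we get (R3).

For (R4), the nonzero singular values of $H_n(x)$ are at least some $s_0\gtrsim1$ on $X_{1/\kappa}$. For symmetric matrices, $\norm{f(Y)-f(Y_0)}_F\le\mathrm{Lip}(f)\norm{Y-Y_0}_F$. Apply this to the symmetric dilations of $H_n(x)$ and $H_n(x_0)$, with $f(t)=\max(-1,\min(1,t/s_0))$ and with $|f|$. The first choice controls $e_x-e_0$. The second controls the projectors onto the row and column spaces. Together with (R3), this proves (R4).

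We turn to the random terms. Let $\pi_k=\min(k+1,2n-1-k)$ be the length of the $k$th antidiagonal. We use the Hanson--Wright inequality~\cite{RV} in the following form: if $\xi$ has independent centered entries of sub-Gaussian norm at most $K$, then $\xi^\top W\xi-\EE\,\xi^\top W\xi$ has $L^s$ norm $O(K^2s\norm{W}_F)$ for $s\ge2$.

\begin{lem}[Sample correlations]\label{lem:corr}
Let $(f_t)$ and $(f'_t)$ be scalar processes, obtained from the entries of $(\xi,\xi')$ by linear maps of $\ell_2$ operator norm at most one. Put
\[
v[k]=\frac1m\sum_{t=1}^m\big(f_tf'_{t-k}-\EE f_tf'_{t-k}\big).
\]
For $\ell\in\{1,2,4,\dots\}$, let $\alpha$ be the $n\times n$ Hankel matrix equal to $v[k]/\pi_k$ on the antidiagonals with $\pi_k\ge\ell$, and to zero elsewhere. Then $(\EE\norm{\alpha}^s)^{1/s}\lesssim s\,\ell^{-1/4}m^{-1/2}$ for $s\ge4$.
\end{lem}

\begin{proof}
The indices with $2^j\le\pi_k<2^{j+1}$ split into at most two intervals $I$ of length at most $2^j$. The corresponding part of $\alpha$ has norm at most $\norm{P_I}_{L^\infty}$, where
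\[
P_I(\phi)=\sum_{k\in I}\pi_k^{-1}v[k]e^{\mathrm{i}k\phi}.
\]
The Cauchy--Schwarz inequality for the coefficients of $P_I^2$ gives
\[
\norm{P_I}_{L^\infty}\le(2|I|)^{1/4}\norm{P_I}_{L^4}\le(2|I|)^{1/4}\norm{P_I}_{L^s},
\]
for the normalized measure on the circle. For fixed $\phi$, $P_I(\phi)$ is a centered bilinear form in $(f,f')$. Its matrix has $m|I|$ nonzero entries, each of modulus at most $2^{-j}/m$. Its Frobenius norm is therefore at most $2^{-j/2}m^{-1/2}$, and does not increase when the form is written in the variables $(\xi,\xi')$. By Hanson--Wright and Fubini, $\norm{P_I}_{L^\infty}$ has $L^s(\PP)$ norm $\lesssim s2^{-j/4}m^{-1/2}$. Sum over $2^j\ge\ell$.
\end{proof}

The antidiagonal sums of $\alpha$ equal $v[k]$ when $\pi_k\ge\ell$, and $\nr{L\alpha}^*\le\norm{\alpha}$. Used entry by entry, the lemma thus bounds the $\nr{\cdot}^*$ norm of matrix-valued sample correlations.

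\myparagraph{Proof of the main result}
By (SYS$_K$)(c), the spectrum of $\Sigma$ lies in $[K^{-2},K^2]$. We have
\[
\big((\Phi^*\Phi-\Sigma)z\big)[k]=\sum_lz[l]\,\frac1m\sum_t\big(a_{t-l}a_{t-k}^\top-\EE\,a_{t-l}a_{t-k}^\top\big).
\]
Lemma~\ref{lem:corr} with $\ell=1$ gives $\nr{(\Phi^*\Phi-\Sigma)z}^*\le\sum_l\norm{z[l]}_FZ_l$, where the random variables $Z_l$ do not depend on $z$ and have $L^s$ norm $\lesssim s/\sqrt m$. By~\eqref{eq:decay}, condition~\eqref{eq:zeta} holds with $\zeta\lesssim\sum_l\rho^lZ_l$. So $\zeta$ has $L^s$ norm $\lesssim s/\sqrt m$.

Next,
\[
(\Phi^*w)[k]=\frac1m\sum_t\Big(d_t+\sum_{l\ge2n-1}C_0A_0^lB_0a_{t-l}\Big)a_{t-k}^\top .
\]
Its mean comes from the tail alone. It has $\ell_2$ norm $\lesssim\rho^n$, and vanishes for a white input. By Lemma~\ref{lem:corr}, the $\nr{\cdot}^*$ norm of the centered part is $\lesssim s(\sigma+\rho^n)/\sqrt m$ in $L^s$. By Markov's inequality and $m\ge s^2$, with probability at least $1-2e^{-s}$,
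\[
\zeta\lesssim\frac{s}{\sqrt m},\qquad
\nr{b}^*\lesssim\frac1\lambda\Big(\frac{s\sigma}{\sqrt m}+\rho^n\Big).
\]
By~\eqref{eq:gamma}, $|\IC(\Sigma,b)-\IC(\Sigma)|\lesssim\nr{b}^*$. If $\Lambda$ is a large enough power of $K$, then~\eqref{eq:window} gives $\beta\le2$ and $|\IC(\Sigma,b)-\IC(\Sigma)|+\Delta<\mu$. Both claims follow from Lemma~\ref{lem:det}. The realization is $\theta(x^\star)$, which is stable and minimal by~\eqref{eq:bounds}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:white}}
The key point is that $Le_0$ is almost a tangent vector. Write $e_0=\Oo_0Z\Cc_0$, with $\norm{Z}\lesssim1$ by~\eqref{eq:bounds}. Then
\[
(Le_0)[k]=\sum_{i+j=k,\ 0\le i,j<n}C_0A_0^iZA_0^jB_0 .
\]
The direction $\dot\theta=(A_0Z,\,0,\,C_0Z)$ produces the vector $\dot x\in G_0$ given by
\[
\dot x[k]=\sum_{i+j=k,\ i,j\ge0}C_0A_0^iZA_0^jB_0 .
\]
The two sequences agree for $k<n$, and both are $\lesssim\rho^k$ for every $k$. Hence $\norm{Le_0-\dot x}_2\lesssim\rho^n$. For $\Sigma=\Id$ we have $Q=\Pj_{G_0^\perp}$, so~\eqref{eq:gamma} yields $\IC(\Id)\lesssim\rho^n$. We take $\Lambda$ large enough to cover this constant too. Then~\eqref{eq:window} implies $\IC(\Id)\le1/2$, and Theorem~\ref{thm:col}(i) applies. \hfill$\square$

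\subsection{Proof of Theorem~\ref{thm:law}}
Write $Q_n=\Pj_{G_0^\perp}$ and $\psi_n(v)=\gamma_0(Q_nv)$. These seminorms satisfy
\begin{equation}\label{eq:psi}
\psi_n(v)\lesssim\nr{v}^*\le\norm{v}_2 .
\end{equation}
We first show that, for large $n$, the system enters $\psi_n$ only through an isometry.

Identify sequences with power series, and let $\Oo_\infty$, $\Cc_\infty$ be the untruncated matrices of $\theta_0$. We use the rational case of the Beurling--Lax theorem~\cite{Peller}. It gives square real rational matrix functions $\Theta_1,\Theta_2$, analytic on the closed unit disk and unitary on the circle, such that the multiplication operators $U_i$ by $\Theta_i$ satisfy
\[
\im U_1=(\im\Oo_\infty)^\perp,\qquad \im U_2=\ker\Cc_\infty .
\]
The operators $U_i$ and the map $Jx=\Theta_1x\Theta_2^\top$ are $\ell_2$ isometries. They are causal convolutions with exponentially decaying coefficients, so their adjoints preserve finite support. For a finitely supported block matrix $W$ and an exponentially decaying sequence $z$,
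\begin{equation}\label{eq:J}
L(U_1WU_2^\top)=J(LW),\qquad U_1^\top H_\infty(z)U_2=H_\infty(J^*z).
\end{equation}
The first identity follows by setting $s=t$ in the generating function $\Theta_1(s)W(s,t)\Theta_2(t)^\top$. The second is its adjoint.

Let $G_\infty$ be the space of untruncated derivatives $\dot x$ at $\theta_0$. It is finite dimensional, its elements decay exponentially, and its truncation is $G_0$ by Lemma~\ref{lem:tan}. We claim that
\begin{equation}\label{eq:range}
\im J=G_\infty^\perp .
\end{equation}
The second identity in~\eqref{eq:J} shows that $J^*$ vanishes on $G_\infty$. Conversely, let $v\in G_\infty^\perp$ be finitely supported. For large $n$, $v=L\alpha$ with $\alpha\in S_0$. After padding with zeros, $\alpha=U_1WU_2^\top$ for the finitely supported matrix $W=U_1^\top\alpha U_2$. So $v=J(LW)$. Such $v$ are dense in $G_\infty^\perp$, which has finite codimension, and $\im J$ is closed. This proves~\eqref{eq:range}.

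\myparagraph{Preparatory lemma} For a finitely supported $v'$, write $\check v'[k]=v'[2n-2-k]$.

\begin{lem}\label{lem:limit}
For finitely supported $v$ and $v'$,
\[
\lim_{n\to\infty}\psi_n(v+\check v')=\max\big(\norm{J^*v}_\circ,\norm{v'}_\circ\big),
\qquad\text{and}\qquad\norm{J^*v}_\circ\lesssim\norm{v}_\circ .
\]
\end{lem}

\begin{proof}
By~\eqref{eq:range} and the exponential decay in $G_\infty$,
\begin{equation}\label{eq:Qn}
\norm{Q_n(v+\check v')-JJ^*v-\check v'}_2\to0 .
\end{equation}

\emph{Lower bound.} For all $f$ and $z$, $\dotp{Q_nf}{z}\le\psi_n(f)\norm{\Pj_{S_0}H_n(z)}_*$. Let $x$ be finitely supported with $\norm{H_\infty(x)}_*=1$, and take for $z$ the truncation of $Jx$. By~\eqref{eq:Qn}, $\dotp{Q_n(v+\check v')}{z}\to\dotp{J^*v}{x}$. The matrices $H_n(z)$ converge to $H_\infty(Jx)$ in nuclear norm, and the projectors onto $\im\Oo_0$ and $\im\Cc_0^\top$ converge in operator norm. So~\eqref{eq:J} gives
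\[
\norm{\Pj_{S_0}H_n(z)}_*\to\norm{U_1^\top H_\infty(Jx)U_2}_*=1 .
\]
For $z=\check x$ instead, the inner product tends to $\dotp{v'}{x}$, while $\norm{\Pj_{S_0}H_n(z)}_*\le1$. Taking suprema over $x$ gives the lower bound.

\emph{Upper bound.} We first check that, for finitely supported $f$,
\begin{equation}\label{eq:finite}
\inf\{\norm{W}:W\text{ finitely supported},\ LW=f\}\le\norm{f}_\circ .
\end{equation}
By duality, the minimum over $n\times n$ block matrices equals $\max\{\dotp{f}{x}:\norm{H_n(x)}_*\le1\}$. A subsequence of maximizers converges entrywise to some $x$ with $\norm{H_\infty(x)}_*\le1$. Replacing $x[k]$ by $t^kx[k]$, with $0<t<1$, multiplies $H_\infty(x)$ by contractions on both sides. The truncations of the new sequence converge to it in Hankel nuclear norm. Letting $t\uparrow1$ gives $\dotp{f}{x}\le\norm{f}_\circ$, which is~\eqref{eq:finite}.

Now choose finitely supported $W,W'$ with $LW=J^*v$ and $LW'=v'$. The matrix $\alpha=U_1WU_2^\top$ has exponentially decaying entries and norm $\norm{W}$. It satisfies
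\[
L\alpha=JJ^*v,\qquad \Oo_\infty^\top\alpha=0,\qquad \alpha\Cc_\infty^\top=0 .
\]
Form an $n\times n$ block matrix $\alpha_n$ as follows. Its upper left corner is the leading $\lfloor n/2\rfloor\times\lfloor n/2\rfloor$ part of $\alpha$. Its lower right corner is $W'$, with block rows and columns reversed. All other blocks vanish. For large $n$, $\norm{\alpha_n}\le\max(\norm{W},\norm{W'})$. Also $\Oo_0^\top\alpha_n\to0$ and $\alpha_n\Cc_0^\top\to0$, so $\norm{\alpha_n-\Pj_{S_0}\alpha_n}\to0$. With~\eqref{eq:Qn}, this gives
\[
\nr{Q_n(v+\check v')-L\Pj_{S_0}\alpha_n}^*\to0 .
\]
By~\eqref{eq:gamma}, $\limsup\psi_n(v+\check v')\le\max(\norm{W},\norm{W'})$, and~\eqref{eq:finite} yields the upper bound. The last claim follows from the case $v'=0$, together with~\eqref{eq:psi} and~\eqref{eq:finite}.
\end{proof}

\myparagraph{Proof of the main result}
Let $g,g'$ be independent standard normal sequences. For $\ell$ a power of two, let $g_\ell,g'_\ell$ keep their first $\ell-1$ terms. The proof of Lemma~\ref{lem:corr} applies to $g$ with $\pi_k=k+1$, since $P_I(\phi)$ is then Gaussian with variance at most $2^{-j}$. It gives $\EE\norm{g-g_\ell}_\circ\lesssim\ell^{-1/4}$. By Lemma~\ref{lem:limit}, the lower semicontinuity of $\norm{\cdot}_\circ$ under entrywise convergence, and Fatou's lemma, also $\EE\norm{J^*(g-g_\ell)}_\circ\lesssim\ell^{-1/4}$.

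In particular, $\norm{g}_\circ$ is almost surely finite. For $c>0$ and large $\ell$, the independent events $\norm{g_\ell}_\circ\le c/2$ and $\norm{g-g_\ell}_\circ\le c/2$ have positive probability. So $F_{p,q}(c)>0$. Gaussian measures are log-concave, hence so is $F_{p,q}$. It is therefore continuous on $(0,\infty)$.

Put $\hat g[k]=(\sigma\sqrt m)^{-1}\sum_td_ta_{t-k}^\top$. For a white input, the estimates in the proof of Theorem~\ref{thm:col} show that $\nr{b-\hat g/c}^*$ and $\zeta$ tend to zero in probability, and that $\beta$ is bounded in probability. Thus $\Delta\to0$ in probability. By Theorem~\ref{thm:white} and~\eqref{eq:psi},
\begin{equation}\label{eq:IClim}
\IC(\Id,b)-\psi_n(\hat g)/c\to0\quad\text{in probability}.
\end{equation}

Split $\hat g$ into its two ends, where $\pi_k<\ell$, and its middle part. By Lemma~\ref{lem:corr} and~\eqref{eq:psi}, the expected $\psi_n$ seminorm of the middle part is $\lesssim\ell^{-1/4}$, uniformly in $m$ and $n$. Given the inputs, the two ends are jointly Gaussian. Their covariance is a submatrix of $\Phi^*\Phi$ of fixed size, which tends to the identity in probability. The convergence in Lemma~\ref{lem:limit} is locally uniform for sequences of fixed length, by~\eqref{eq:psi}. Hence $\psi_n$ of the two ends converges in law to $\max(\norm{J^*g_\ell}_\circ,\norm{g'_\ell}_\circ)$. Letting $\ell\to\infty$, we conclude that
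\[
\psi_n(\hat g)\to\max\big(\norm{J^*g}_\circ,\norm{g'}_\circ\big)\quad\text{in law}.
\]
Since $J$ is an isometry, $J^*g$ is again a standard normal sequence. The limit therefore has distribution function $F_{p,q}^2$, which is continuous at $c$. Lemma~\ref{lem:det} and~\eqref{eq:IClim} give both assertions. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:ex}}
(i) Let $x_0$ have $d$ modes. Let $V_k$ be the column space of its $k$th unfolding, and let $\Pi_k$ apply $\Pj_{V_k}$ in mode $k$. If $h\in G_0$, the rows of the $k$th unfolding of $(\Id-\Pi_k)h$ lie in the row space of that of $x_0$. Thus $(\Id-\Pi_k)h=D_kx_0$, for a matrix $D_k$ acting in mode $k$. This tensor is fixed by $\Pi_j$ for $j\ne k$. Telescoping gives
\[
h=\bar h+\sum_kD_kx_0,\qquad\bar h=\Pi_1\cdots\Pi_dh .
\]
So $h$ is the velocity at $t=0$ of the curve $\prod_k(\Id+tD_k)(x_0+t\bar h)$, whose multilinear rank is constant for small $t$. This is (TAN). The $k$th component of $e_0$ is obtained from $x_0$ by applying, in mode $k$, a matrix with range $V_k$. Hence $Le_0\in V_1\otimes\dots\otimes V_d\subset G_0$, and $\IC(\Id)=0$. The last claim follows from the continuity of $\IC$ in $\Sigma$.

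(ii) By the Cayley--Hamilton theorem, $\Oo'$ and $\Cc'$ have rank $r$. For $z\in G_0$, repeat the proof of Lemma~\ref{lem:tan} with $W=0$. The two recursions have no forcing term, so $z=\dot x$ without any stability assumption. The curve $x_{\theta+t\dot\theta}$ gives (TAN). \hfill$\square$

\section{Conclusion}
For norms with an analytic model manifold, under restricted injectivity and away from the value $\IC=1$, two conditions decide the small-noise model recovery question raised in~\cite{FPVDS}: the irrepresentable condition of that paper and a tangency condition. For the Hankel nuclear norm with white inputs, both hold for every stable system once the Hankel matrix is large enough. A suitably tuned convex program then returns the exact order with high probability, with no thresholding step. We have not decided the borderline case, and have not tried to optimize the powers of $K$. Systems with poles on the unit circle are covered by Theorem~\ref{thm:gen} and Corollary~\ref{cor:ex} at a fixed Hankel size, but not by Section~\ref{sec:sys}.

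\end{document}
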